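# The number and size of cliques on facets of the clique partitioning polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of the clique partitioning polytope $\mathcal P_n$ correspond to the partitions of $n$ nodes into blocks (cliques). The partitions lying on a facet are its roots. Grötschel and Wakabayashi suggested that every nontrivial facet might have a root with a one-node block. We determine, for large $n$, exactly how far this can fail. For all sufficiently large $n$, some facet has only roots whose blocks all contain at least $\lfloor (n-1)/2\rfloor$ nodes. For fixed $k\ge2$ and sufficiently large $n$, some facet has only roots with exactly $k$ blocks, each containing at least $\lfloor (n-2)/k\rfloor$ nodes. Neither bound can be raised. Moreover, a finite nonempty set $J$ of positive integers is the set of block numbers of the roots of a facet of some $\mathcal P_n$, $n\ge3$, if and only if $1\notin J$ or $J=\{1,\dots,\ell\}$ with $\ell\ge2$. The construction is probabilistic and uses subset sums in the Barnes–Wall lattices.

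*Key words:* Polyhedral combinatorics, clique partitioning, cut cone, lattices, probabilistic method.

## 1. Introduction and notation

This paper asks how many cliques, and how large ones, the vertices of a facet of the clique partitioning polytope can be forced to have. Section 2 gives the background and the results. Section 3 contains the necessary conditions and states a theorem on lattice vectors. The facets are derived from that theorem in Section 4, and the theorem is proved in Section 5. Section 6 has some closing comments.

Let $K_n=(V,E_n)$ be the complete graph on $n\ge3$ nodes, and let $\delta(i)$ be the set of edges at node $i$. The members of a partition are its *blocks*. An *equipartition* has block sizes differing by at most one. For a partition $\pi$ of $V$, put $x^\pi_{ij}=1$ if $i$ and $j$ share a block and $x^\pi_{ij}=0$ otherwise. The *clique partitioning polytope* $\mathcal P_n\subseteq\mathbb R^{E_n}$ is the convex hull of the vectors $x^\pi$. It is full-dimensional [10].

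A *root* of a facet $F$, or of an inequality defining it, is a partition $\pi$ with $x^\pi\in F$. The *spectrum* of $F$ is the set of numbers of blocks of its roots. We write $s(F)$ for the least size of a block of a root of $F$.

For numbers or vectors $a_i$ we put $a(W)=\sum_{i\in W}a_i$. The incidence vector of a set $W$ is $\chi^W$, and $e_i=\chi^{\{i\}}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. We abbreviate $y^TAy$ to $A[y]$.

Let $\rho$ be a partition of $V$, let $T$ be a union of its blocks, and let $\pi$ be a partition of $T$. Consider the bipartite graph on the blocks of $\pi$ and the blocks of $\rho$ inside $T$ in which intersecting blocks are adjacent. Its components are the *components of $\pi$ with respect to $\rho$*. The nodes covered by a component form a union of blocks of either partition. If there is only one component, $\pi$ is *linked* with $\rho$.

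## 2. The problem and the results

The lifting theorem of Grötschel and Wakabayashi [10, Theorem 3.3] applies to facets satisfying their condition (L), which says that $s(F)=1$. They asked whether the condition is needed, and suggested that it might hold for all nontrivial facets. The first question was settled in [2, 6, 8]:

**Zero-lifting theorem.** *An inequality defining a facet of $\mathcal P_n$, extended by zero coefficients, defines a facet of $\mathcal P_{n'}$ for every $n'>n$.*

Many further facets have been found since; see [8, 12, 13]. That (L) can fail follows from known facets of the cut cone, and we claim no novelty for this. Let $q\ge2$, $n=3q+2$ and $b=(q,q,q,-1,\dots,-1)$. The hypermetric inequality

$$\sum_{W\in\pi}b(W)\,(b(W)-1)\ge0 \tag{2.1}$$

is affine in $x^\pi$ and valid for $\mathcal P_n$. By the theorem on linear hypermetric inequalities [9, Section 28.2], its roots with at most two blocks already span a hyperplane, so it defines a facet. Every block of a root has $b(W)\in\{0,1\}$, and $s(F)=(n-2)/3$. This is the largest value we could extract from the literature. We know of no earlier facet whose spectrum is a single number or has a gap.

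Our results are the following.

**Theorem 2.1.**

(a) *For all sufficiently large $n$, the maximum of $s(F)$ over the facets of $\mathcal P_n$ is $\lfloor (n-1)/2\rfloor$.*

(b) *Fix $k\ge2$. For all sufficiently large $n$, the maximum of $s(F)$ over the facets whose roots all have at least $k$ blocks is $\lfloor (n-2)/k\rfloor$. It is attained by a facet with spectrum $\{k\}$.*

**Theorem 2.2.** *For a finite nonempty set $J$ of positive integers, the following are equivalent.*

(i) *$J$ is the spectrum of a facet of $\mathcal P_n$ for some $n\ge3$.*

(ii) *$J$ is the spectrum of a facet of $\mathcal P_n$ for all sufficiently large $n$.*

(iii) *Either $1\notin J$, or $J=\{1,\dots,\ell\}$ with $\ell\ge2$.*

*If $1\notin J$, $|J|\ge2$, and $n$ is sufficiently large and not divisible by $\min J$, the facet can be chosen so that all its roots are equipartitions.*

For example, for large odd $n$ some facet has as roots only equipartitions into $2$, $7$ or $100$ blocks, and all three kinds occur.

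The idea is to replace the integers $b_i$ in (2.1) by random vectors in a lattice with very many shortest vectors. Their size is chosen just past the point where a partition into $k$ zero-sum blocks ceases to appear by chance. Many partitions still miss by only a shortest vector, and these supply nearly all the roots.

Several ingredients are borrowed. The threshold is that of random number partitioning, studied in [5] for two blocks and in [4] for more. Pairwise independence of modular subset sums is used as in [11]. The connection between lattices and cut inequalities is developed in [9], and the use of spherical designs to determine a quadratic form from shortest vectors is due to Venkov [14].

## 3. Necessary conditions and lattice vectors

The upper bounds are elementary.

**Proposition 3.1.** *Let $F$ be a facet of $\mathcal P_n$.*

(a) *$s(F)\le\lfloor (n-1)/2\rfloor$.*

(b) *If $2\le k\le n-2$ and all roots have at least $k$ blocks, then $s(F)\le\lfloor (n-2)/k\rfloor$.*

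(c) *If the spectrum contains $1$, it equals $\{1,\dots,\ell\}$ for some $\ell\ge2$.*

**Proof.** (a) Otherwise every root is $\{V\}$ or has two blocks of size $n/2$. Then $F$ satisfies the two independent equations $x(\delta(1))=x(\delta(2))=x(\delta(3))$, which is impossible.

(b) Otherwise $s=s(F)$ satisfies $ks\ge n-1$ and $s\ge2$. Every root then has exactly $k$ blocks, of which $n-ks\le1$ have size $s+1$ and the rest size $s$. So $F$ spans a hyperplane $x(E_n)=c$ with $0<c<|E_n|$. Such a hyperplane does not support $\mathcal P_n$.

(c) Let $a^Tx\le\alpha$ define $F$ and let $\pi$ be a root. Merging two blocks of $\pi$ shows that the total coefficient of the edges between them is at most zero. These totals add up to zero, since $\{V\}$ is a root. Hence all vanish, and every coarsening of $\pi$ is a root. Finally, $F$ has more than one vertex. □

For each power of two $d\ge8$, let $\Lambda\subset\mathbb R^d$ be the Barnes–Wall lattice [3], scaled so that its shortest nonzero vectors have length one. Let $U$ be the set of these vectors. We use three known facts.

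- **(B1)** $\tau:=|U|=\prod_{i=1}^{\log_2d}(2^i+2)$.
- **(B2)** $U$ contains an orthonormal basis. We take it as the standard basis, so that $\mathbb Z^d\subseteq\Lambda$.
- **(B3)** Every polynomial of degree at most four has the same mean on $U$ as on the unit sphere.

For (B1) and (B2) see [3, 7]; in the usual coordinates the basis consists of the scaled rows of the Sylvester–Hadamard matrix. For (B3) see [14] or [1, Corollary 5.3 and Remark 5.4]. By (B3), for a symmetric matrix $C$ of trace zero, $c\in\mathbb R^d$ and $\gamma\in\mathbb R$,

$$\frac1\tau\sum_{u\in U}\big(C[u]+c^Tu+\gamma\big)^2=\frac{2\|C\|^2}{d(d+2)}+\frac{\|c\|^2}{d}+\gamma^2. \tag{3.1}$$

From now on $k\ge2$ is fixed, $n$ is large, and $d$ is the power of two with $\frac12n^{1/16}<d\le n^{1/16}$.

Give every node the weight $w_i=1$, except that one node receives weight zero if $k$ divides $n$. Thus $k$ does not divide $w(V)$. A partition of $V$ is *balanced* if it has $k$ blocks whose weights differ by at most one. Given vectors $v_i\in\Lambda$, $i\in V$, define

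$$\Phi(\pi)=\sum_{W\in\pi}\|v(W)\|^2,\qquad G(\pi)=\sum_{W\in\pi}w(W)^2.$$

Both are affine functions of $x^\pi$. For instance, $\Phi=\sum_i\|v_i\|^2+2\sum_{i<j}v_i^Tv_j\,x_{ij}$. Among partitions with $k$ blocks, exactly the balanced ones minimize $G$. Denote the minimum by $G_0$, so that $G_0=n^2/k+O(n)$. Note that $G(\pi)\equiv w(V)\pmod 2$ for every $\pi$.

A partition of a subset of $V$ is *light* if $\|v(W)\|\le2n$ for each of its blocks $W$.

**Theorem 3.2.** *Fix $k\ge2$ and $m\ge1$, and let $n$ be sufficiently large. Let $\rho$ be a partition of $V$ into $m$ blocks, called cells, whose sizes differ from $n/m$ by at most $k+m$. Let $t_Z\in\Lambda$, $Z\in\rho$, be vectors of length at most $n^2$ with sum zero. Then there are $v_i\in\Lambda$ with $v(Z)=t_Z$ for all cells $Z$ such that the following hold.*

(a) *Suppose that a union of $\theta m$ cells has a light partition into $\ell\ge2$ blocks that is linked with $\rho$. Then $\theta>\ell/k$ or $(\theta,\ell)=(1,k)$.*

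(b) *Every partition of $V$ into $k$ blocks that is linked with $\rho$ has $\Phi\ge2$.*

(c) *Let $\mathcal B$ be the set of balanced partitions that are linked with $\rho$ and have $\Phi=2$. Every affine function vanishing at all $x^\pi$, $\pi\in\mathcal B$, is a linear combination of $\Phi-2$ and $G-G_0$. In particular, $\mathcal B\neq\emptyset$.*

## 4. Facets from lattice inequalities

For vectors $v_i$ as in Theorem 3.2 and $0<\lambda\le1$, we call

$$\Phi-2+\lambda\,(G-G_0)\ge0 \tag{4.1}$$

a *lattice inequality*. A partition of $V$ is *exceptional* if it is light and is not a partition into $k$ blocks linked with $\rho$.

**Lemma 4.1.** *The nonexceptional partitions satisfy (4.1), with equality exactly on $\mathcal B$. If (4.1) is valid for $\mathcal P_n$ and is tight at some partition with $G\ne G_0$, then it defines a facet.*

**Proof.** If $\pi$ is not light, the left-hand side exceeds $4n^2-2-n^2>0$. If $\pi$ has $k$ blocks and is linked with $\rho$, then $\Phi\ge2$ and $G\ge G_0$. This proves the first statement. Some partitions of the latter kind are unbalanced, so (4.1) is not always tight.

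By Theorem 3.2(c), an affine function vanishing on the face has the form $\lambda_1(\Phi-2)+\lambda_2(G-G_0)$. A tight partition with $G\neq G_0$ forces $\lambda_2=\lambda\lambda_1$. Hence the face has codimension one. □

We first take all cell sums to be zero.

**Theorem 4.2.** *Let $n$ be sufficiently large. Suppose that $k=2$ and $\rho=\{V\}$, or that $\rho$ is an unbalanced partition into $k$ cells whose sizes differ from $n/k$ by at most $2k$. Then $\mathcal P_n$ has a facet whose roots are $\rho$ and a nonempty set of balanced partitions.*

**Proof.** Apply Theorem 3.2 with all $t_Z=0$. Since $G(\rho)-G_0$ is positive and even, $\lambda=2/(G(\rho)-G_0)$ lies in $(0,1]$. With this value, (4.1) is tight at $\rho$. By Lemma 4.1 it suffices to show that it is strict at every exceptional $\pi\neq\rho$.

If $\rho=\{V\}$ and $k=2$, then Theorem 3.2(a) shows that there is no such $\pi$.

In the other case $m=k$. By Theorem 3.2(a), every component of $\pi$ with at least two blocks has fewer blocks than cells. As $\pi\ne\rho$, it follows that $\pi$ has fewer than $k$ blocks. Then $G(\pi)\ge(n-1)^2/(k-1)>G(\rho)$, and (4.1) is strict. □

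Nonzero cell sums produce roots with more than $k$ blocks.

**Theorem 4.3.** *Fix integers $2\le k<\ell_1<\dots<\ell_\nu$, where $\nu\ge1$. For sufficiently large $n$, $\mathcal P_n$ has a facet whose roots are a nonempty set of balanced partitions and, for each $\alpha=1,\dots,\nu$, one equipartition into $\ell_\alpha$ blocks.*

**Proof.** Index the cells by the grid $\Gamma=\prod_\alpha(\mathbb Z/\ell_\alpha\mathbb Z)$, and let $m=|\Gamma|$. Put $\lfloor n/m\rfloor$ nodes in each cell, and put the $j$th remaining node in the cell $(j,\dots,j)$. A *slice* in direction $\alpha$ is obtained by fixing coordinate $\alpha$. These slices form an equipartition $\pi_\alpha$ of $V$ into $\ell_\alpha$ blocks. For $S\subseteq\Gamma$ put $\theta(S)=|S|/m$.

**Claim 1.** *There is a positive semidefinite quadratic form $\Psi$ on $\mathbb R^\Gamma$, independent of $n$ and vanishing on constants, such that*

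$$D(S):=\Psi(\chi^S)+\theta(S)^2-\theta(S)/k\ \ge\ 0$$

*for all nonempty $S\subseteq\Gamma$, with equality exactly for the slices.*

*Proof.* Every $f\in\mathbb R^\Gamma$ is an orthogonal sum of a constant, functions $f_\alpha$ of mean zero depending only on coordinate $\alpha$, and a remainder $f_*$ orthogonal to all such functions. Set

$$\Psi(f)=\frac1m\Big(\sum_\alpha c_\alpha\|f_\alpha\|^2+c_*\|f_*\|^2\Big),\qquad c_\alpha=\frac{1/k-1/\ell_\alpha}{1-1/\ell_\alpha}\in(0,1).$$

Choose $c_*>0$ so large that $D(S)>0$ whenever $\chi^S$ has a nonzero remainder.

If the remainder is zero, at most one $f_\alpha$ is nonzero, since otherwise $\chi^S$ would take three values. So $S$ is a union of slices in one direction $\alpha$. With $\theta=\theta(S)$ we obtain

$$D(S)=c_\alpha\theta(1-\theta)+\theta^2-\theta/k=(1-c_\alpha)\,\theta\,(\theta-1/\ell_\alpha).$$

This proves Claim 1.

**Claim 2.** *There are $t_Z\in\mathbb Z^d$ with sum zero such that $\|t(S)\|^2=n^2\Psi(\chi^S)+O(n^{3/2})$ for all $S\subseteq\Gamma$, and such that these cell sums give $\Phi(\pi_\alpha)+G(\pi_\alpha)=G_0+2$ for every $\alpha$.*

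*Proof.* Factoring $\Psi$ gives vectors $y_Z\in\mathbb R^m$ with sum zero and $\|y(S)\|^2=\Psi(\chi^S)$. Round the vectors $(n-\sqrt n)y_Z$, with error $O(1)$, to integer vectors with sum zero. Place them in the first $m$ coordinates of $\mathbb Z^d$.

By Claim 1, the values of $\Psi$ on the slices in direction $\alpha$ add up to $1/k-1/\ell_\alpha$. For these provisional cell sums we therefore have

$$G_0+2-G(\pi_\alpha)-\Phi(\pi_\alpha)=2(1/k-1/\ell_\alpha)\,n^{3/2}+O(n)>0.$$

This integer is even, because $G_0-G(\pi_\alpha)$ is even and the squared lengths of integer vectors with sum zero have an even total. By the four-square theorem it equals $2\|a_\alpha\|^2$ for some $a_\alpha\in\mathbb Z^d$ supported on four coordinates not used before. There is room for this, since $d\ge m+4\nu$ for large $n$.

Add $a_\alpha$ to one cell sum, and subtract it from the sum of a cell that differs from the first only in coordinate $\alpha$. This raises $\Phi(\pi_\alpha)$ by $2\|a_\alpha\|^2$ and changes no slice sum in another direction. Doing so for each $\alpha$ proves Claim 2.

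Apply Theorem 3.2 with these $t_Z$, and take $\lambda=1$. Then (4.1) is tight at each $\pi_\alpha$, and $G(\pi_\alpha)\ne G_0$. Let $\pi$ be exceptional. The left-hand side of (4.1) equals

$$\sum_{W\in\pi}\Big(\|v(W)\|^2+w(W)^2-\frac nk\,w(W)\Big)+O(n).$$

Split this sum over the at most $m$ components of $\pi$. Consider a component whose cells form the set $S$, and put $\theta=\theta(S)$. If it has one block, it contributes $n^2D(S)+O(n^{3/2})$. If it has $\ell\ge2$ blocks, then $\theta>\ell/k$ by Theorem 3.2(a). By convexity it then contributes at least

$$n^2\theta\,(\theta/\ell-1/k)-O(n)=\Omega(n^2).$$

So (4.1) is strict unless every block of $\pi$ is a slice. Slices in different directions intersect, so in that case $\pi$ is some $\pi_\alpha$. Lemma 4.1 completes the proof. □

**Proof of Theorem 2.1.** The upper bounds are in Proposition 3.1. Every block of a balanced partition has at least $\lfloor (n-1)/k\rfloor$ nodes. So (a) follows from Theorem 4.2 with $k=2$ and $\rho=\{V\}$.

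For (b), let $q=\lfloor (n-2)/k\rfloor$. Let $\rho$ have $k-1$ cells of size $q$ and one further cell, whose size then lies between $q+2$ and $q+k+1$. Put the node of weight zero, if there is one, in a small cell. Then $\rho$ is unbalanced and Theorem 4.2 applies. □

**Proof of Theorem 2.2.** Clearly (ii) implies (i), and (i) implies (iii) by Proposition 3.1(c). Assume (iii). If $1\notin J$, use Theorem 2.1(b) when $|J|=1$, and Theorem 4.3 with $k=\min J$ otherwise. Balanced partitions are equipartitions when $k$ does not divide $n$, which gives the last assertion.

If $J=\{1,\dots,\ell\}$, take the facet of $\mathcal P_{n-\ell+2}$ with spectrum $\{1,2\}$ given by Theorem 4.2, and zero-lift it to $\mathcal P_n$. The new roots are the partitions that restrict to old roots. Their numbers of blocks are exactly $1,\dots,\ell$. □

## 5. Construction of the lattice vectors

We now prove Theorem 3.2. Implied constants depend only on $k$ and $m$. A quantity is *negligible* if it is $O(n^{-c})$ for every fixed $c$, uniformly in all choices made. We write $a\approx b$ if $a-b$ is negligible, entrywise for vectors and matrices. Multiplying by a polynomial in $n$, or taking a square root, preserves negligibility. By (B1), $\tau\ge d^{(\log_2d)/2}$, and so $1/\tau\approx0$.

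By comparing volumes, $\Lambda$ has at most $(2R+1)^d$ vectors of length at most $R$. In particular, $\tau\le3^d$.

Since $\mathbb Z^d\subseteq\Lambda$, the lattice has a triangular basis $\omega_1,\dots,\omega_d$ with entries in $[0,1]$. Its determinant is at least $d^{-d/2}$, because the lattice translates of an open cube of side $d^{-1/2}$ are disjoint. Let $|y|_\omega$ be the largest absolute coordinate of $y$ in this basis. Cramer's rule and Hadamard's inequality give $|y|_\omega\le d^d\|y\|$.

### 5.1. The random vectors

We shall take $v_i=Qh_i+r_i$, where $Q$ is a large integer. The random part $r_i$ controls sums modulo $Q$, and the fixed part $h_i$ absorbs the carries.

Put $H=2^{d^2}$. For each of the vectors $\pm2^e\omega_a$, where $0\le e\le d^2$ and $1\le a\le d$, give $d^4$ nodes this vector as their *type* $h_i$. These *digit nodes* number $2d^5(d^2+1)\le\sqrt n$. Choose them of weight one and inside a single cell. All other nodes have type $h_i=0$. Thus $h(Z)=0$ for every cell $Z$.

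A *labelling* is a map $\sigma:V\to\{1,\dots,k\}$. It has *classes* $W_j=\sigma^{-1}(j)$ and *size vector* $(w(W_1),\dots,w(W_k))$. We call it balanced, or linked, if its classes are nonempty and form a partition with that property. Put $\kappa=(k-1)d$ and

$$Y(\sigma)=(h(W_1),\dots,h(W_{k-1})).$$

We regard $Y(\sigma)$ as an element of $\mathbb Z^\kappa$ by means of the basis $\omega$. Let $p$ be the probability that $Y=0$ for a uniformly random labelling. Let $X$ be the set of balanced labellings with $Y=0$.

**Lemma 5.1.** *We have $p\ge(nH)^{-\kappa}=\exp(-O(d^3))$. Given a balanced size vector and labels for at most eight nodes, at least $n^{-k-8}pk^n$ members of $X$ agree with these data. This is at least a fraction $n^{-k-8}$ of $X$.*

**Proof.** The nodes of positive type contribute to $Y$ a random vector with at most $(nH)^\kappa$ possible values. The nodes of negative type contribute the negative of an independent copy. The first bound follows from the Cauchy–Schwarz inequality.

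With probability $1-\exp(-\Omega(d^4))$, each label occurs at least eight times within each nonzero type. So this event and $Y=0$ hold together with probability at least $p/2$. Condition on any such label counts within the nonzero types. The labels within each of these types are then uniformly arranged, and the prescribed labels occur with probability at least $n^{-8}$.

Finally, fix the labels of the digit nodes and of the prescribed nodes, at most $\sqrt n+8$ in all. By Stirling's formula, the remaining labels produce the given size vector with probability $\Omega(n^{-(k-1)/2})$. □

Let $Q$ be the least positive integer with $k^npQ^{-\kappa}\le\tau^{-1/2}$. Then $Q\ge\exp(\Omega(n/d))$, so $Q\ge n^2d^d$ and $(1-1/Q)^\kappa\ge\frac12$. With $\beta=(\ln k)/(k-1)$ we get

$$\tfrac12\tau^{-1/2}\le k^npQ^{-\kappa}\le\tau^{-1/2},\qquad Q^d=\exp(\beta n+o(n)). \tag{5.1}$$

For $x>1$, the function $x\ln x/(x-1)$ is strictly increasing and $\ln x/(x-1)$ is strictly decreasing. Therefore

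$$\theta\ln\ell<\beta(\ell-1)\quad\text{if }\ \ell\ge2,\ \ \theta\le\min\{1,\ell/k\},\ \ (\theta,\ell)\ne(1,k). \tag{5.2}$$

Independently for each cell $Z$, draw $|Z|-1$ lattice vectors whose $\omega$-coordinates are independent and uniform in $\{0,\dots,Q-1\}$. Append the vector that makes their sum $t_Z$. Assign these $|Z|$ vectors to the nodes of $Z$ in uniformly random order, and call them $r_i$. Put $v_i=Qh_i+r_i$. Then $v(Z)=t_Z$ and $v(V)=0$. Since $|t_Z|_\omega\le Q$,

$$|r(W)|_\omega\le nQ\quad\text{for all }W\subseteq V. \tag{5.3}$$

The distribution of $r$ is invariant under permutations within cells. The *residue* of a set $W$ is $v(W)$ modulo $Q\Lambda$, which equals $r(W)$ modulo $Q\Lambda$. The residues of the nodes are uniformly distributed subject to the residues of the cells.

**Lemma 5.2.** *Let $\rho'$ refine $\rho$, and condition on the residues of its blocks. Let $\pi$ be a partition of a union of blocks of $\rho'$, with $\ell$ blocks and $c$ components with respect to $\rho'$. Then the residues of the blocks of $\pi$ are uniform among the $Q^{d(\ell-c)}$ lists having the correct sum on each component.*

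**Proof.** Adding an element of $\Lambda/Q\Lambda$ at one node, and subtracting it at another node in the same block of $\rho'$, preserves the conditional distribution. By connectivity, such operations carry any admissible list to any other. □

### 5.2. Counting solutions

Let $q\in\{1,2\}$, and let $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^q)$ be a tuple of labellings, so that each node carries a $q$-tuple of labels. The *profile* of $\boldsymbol\sigma$ records, for each cell, how many nodes carry each tuple. It also records the tuple at the node of weight zero, if there is one. There are polynomially many profiles. Let $Y(\boldsymbol\sigma)\in\mathbb Z^{q\kappa}$ list $Y(\sigma^1),\dots,Y(\sigma^q)$.

In the next two lemmas, $\psi(\boldsymbol\sigma)\in[-1,1]$ depends only on the profile and on the labels of at most four given nodes. The symbol $\mathbb E_{\boldsymbol\sigma}$ denotes the mean over all tuples.

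**Lemma 5.3.** *If all coordinates of $y\in\mathbb Z^{q\kappa}$ have absolute value at most $2n$, then*

$$p^{-q}\,\mathbb E_{\boldsymbol\sigma}[\psi\,1_{Y=y}]\approx p^{-q}\,\mathbb E_{\boldsymbol\sigma}[\psi\,1_{Y=0}].$$

**Proof.** Pair each node of positive type with its own partner of type zero and weight one in the same cell. Discard the pairs containing one of the given nodes. Exchanging the label tuples within a pair does not change $\psi$. Condition on the labels of all unpaired nodes and on the unordered pair of tuples in each pair. Then $\psi$ is constant, and the orientations of the pairs are independent and uniform.

Suppose that a pair has a digit node of type $2^e\omega_a$, and that its two tuples are $(k,\dots,k)$ and a tuple differing from this in one entry. The pair then contributes to a single coordinate of $Y$, namely $0$ or $2^e$ with equal probability. Except with probability $\exp(-\Omega(d^4))\le H^{-q\kappa-1}$, there are two such pairs for every coordinate of $Y$ and every $e<d^2$.

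In that case $Y$ is a sum of three independent vectors, two of which are uniform on $\{0,\dots,H-1\}^{q\kappa}$. The sum of two independent uniform variables on $\{0,\dots,H-1\}$ has point probabilities at most $H^{-1}$, and consecutive ones differ by at most $H^{-2}$. So the conditional probability of $Y=y$ changes by at most $H^{-q\kappa-1}$ when one coordinate of $y$ changes by one.

The two means therefore differ by at most $(2nq\kappa+1)H^{-q\kappa-1}$. By Lemma 5.1, this bound divided by $p^q$ is at most $n^{2+q\kappa}/H=2^{-d^2+O(d\log n)}$, which is negligible. □

Call $\boldsymbol\sigma$ *regular* if $\sigma^1$ is linked with $\rho$ and, when $q=2$, $\sigma^2$ is linked with the common refinement of $\rho$ and $\sigma^1$. Regularity depends only on the profile. It holds whenever every cell contains every label tuple. So only a fraction $e^{-\Omega(n)}$ of the tuples is irregular.

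**Lemma 5.4.** *Prescribe a vector in $U\cup\{0\}$ for each of the first $k-1$ classes of each labelling. Let $\Sigma$ be the sum of $\psi$ over the regular tuples whose classes have these $v$-sums. Then*

$$\mathbb E\,\Sigma=k^{qn}Q^{-q\kappa}\big(\mathbb E_{\boldsymbol\sigma}[\psi\,1_{Y=0}]+\varepsilon p^q\big)\quad\text{with }\varepsilon\approx0.$$

**Proof.** Let $z\in\mathbb Z^{q\kappa}$ list the prescribed vectors. Fix a regular profile $P$. For a tuple with this profile, let $S\in\mathbb Z^{q\kappa}$ list the $r$-sums of the classes concerned. The tuple is counted exactly when $S=z-QY(\boldsymbol\sigma)$.

By invariance under permutations within cells, the numbers $a_y=\Pr[S=z-Qy]$ are the same for all tuples with profile $P$. By Lemma 5.2, applied $q$ times, $S$ is uniform modulo $Q$. Hence $\sum_ya_y=Q^{-q\kappa}$. By (5.3), $a_y=0$ unless all coordinates of $y$ have absolute value at most $n+1$.

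The contribution of $P$ to $\mathbb E\,\Sigma$ is

$$k^{qn}\sum_ya_y\,\mathbb E_{\boldsymbol\sigma}[\psi\,1_P\,1_{Y=y}].$$

Apply Lemma 5.3 to $\psi1_P$, and sum over the regular profiles. Including the irregular tuples in the resulting mean changes it by $e^{-\Omega(n)}$, a negligible multiple of $p^q$. □

We can now show that (a) and (b) of Theorem 3.2 hold with probability $1-o(1)$.

For (a), consider a violating partition. If it has more than $k+1$ blocks, merge blocks until $k+1$ remain. The result is still linked with $\rho$, has block sums of length at most $2n^2$, and has parameters as in (5.2). There are $O(1)$ choices for the union of cells and for $\ell\le k+1$. For each choice, Lemma 5.2 bounds the expected number of such partitions by

$$\ell^{\theta n+O(1)}\,(4n^2+1)^{d\ell}\,Q^{-d(\ell-1)}.$$

This is $e^{-\Omega(n)}$ by (5.1) and (5.2).

For (b), apply Lemma 5.4 with $q=1$, $\psi=1$ and all prescribed sums zero. By (5.1), the expected number of linked labellings whose class sums all vanish is at most $2\tau^{-1/2}=o(1)$. Since $v(V)=0$, any other labelling has at least two nonzero class sums, and so has $\Phi\ge2$.

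### 5.3. The distribution of the roots

Let $\mathcal R$ be the set of pairs $(\sigma,u)$ such that $\sigma$ is balanced and linked with $\rho$, $u\in U$, and

$$(v(W_1),\dots,v(W_k))=(u,-u,0,\dots,0).$$

Each pair gives a member of $\mathcal B$. Put $N=\tau|X|Q^{-\kappa}$. By Lemma 5.1 and (5.1), $N\ge\frac12n^{-k-8}\tau^{1/2}$, so $1/N\approx0$.

A *test function* is a product $\varphi(\sigma,u)=\psi(\sigma)\mu(u)$. Here $\psi$ is the indicator of a given balanced size vector together with given labels at no more than four nodes, and $\mu$ is a monomial of degree at most four in the standard coordinates of $u$. There are polynomially many test functions, and $|\varphi|\le1$. Let $\bar\varphi$ be the mean of $\varphi$ on $X\times U$.

**Lemma 5.5.** *With probability $1-o(1)$, all test functions satisfy*

$$M_\varphi:=\frac1N\sum_{(\sigma,u)\in\mathcal R}\varphi(\sigma,u)\approx\bar\varphi.$$

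**Proof.** Sum Lemma 5.4 with $q=1$ over $u\in U$, with weights $\mu(u)$. Since $pk^n/|X|\le n^{k+8}$, this gives $\mathbb EM_\varphi\approx\bar\varphi$. In particular, $\mathbb E|\mathcal R|=O(N)$.

Now expand $M_\varphi^2$ as a sum over pairs $(\sigma^1,u^1),(\sigma^2,u^2)\in\mathcal R$. By Lemma 5.4 with $q=2$, the terms with $(\sigma^1,\sigma^2)$ regular contribute $\bar\varphi^2$ to the expectation, up to a negligible error. In the other terms, $\sigma^2$ is not linked with the common refinement $\rho'$ of $\rho$ and $\sigma^1$. We distinguish two cases.

*Case 1. Every class of $\sigma^2$ is a union of blocks of $\rho'$.* For each $\sigma^1$ there are at most $k^{km}$ such labellings, and $\sigma^2$ determines $u^2$. The expected number of these terms is $O(N)$.

*Case 2. Some component of $\sigma^2$ with respect to $\rho'$ has at least two classes.* Let the components cover node sets $T_i$ and contain $\ell_i$ classes. Then all $\ell_i<k$, some $\ell_i\ge2$, and $|T_i|=\ell_in/k+O(1)$. Given $\sigma^1$, there are $O(1)$ choices for the sets $T_i$ and the labels used on them. Each choice allows at most $\prod_i\ell_i^{|T_i|}$ labellings $\sigma^2$.

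The residues required by $(\sigma^1,u^1)$ occur with probability $Q^{-\kappa}$, and this event is determined by the residues on $\rho'$. By Lemma 5.2, the expected number of terms is at most

$$O(1)\,\tau^2k^nQ^{-\kappa}\,\max\prod_i\ell_i^{\,\ell_in/k}\,Q^{-d(\ell_i-1)},$$

where the maximum is over the possible lists $(\ell_i)$. The factor before the maximum is $e^{o(n)}$. The maximum is $e^{-\Omega(n)}$ by (5.2) with $\theta=\ell_i/k$.

After division by $N^2$, both cases are negligible. So all the variances are at most some negligible $\varepsilon>0$. By Chebyshev's inequality, $|M_\varphi-\mathbb EM_\varphi|>\varepsilon^{1/4}$ has probability at most $\varepsilon^{1/2}$. A union bound over the test functions finishes the proof. □

### 5.4. The equations satisfied by the roots

Fix vectors $v_i$ for which (a), (b) and the conclusion of Lemma 5.5 hold. It remains to prove (c). We use Lemma 5.5 to transfer an equation from $\mathcal R$ to $X\times U$, where the usual exchange arguments are available.

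Let $M$ be the matrix with columns $(v_i,w_i)$, $i\in V$, and let $\Pi$ be the orthogonal projection of $\mathbb R^V$ onto $\ker M$. A *move* is a vector $\xi\in\{0,\pm1\}^V$ with at most four nonzero entries such that $\sum_i\xi_ih_i=0$ and $\sum_i\xi_iw_i=0$. Two distinct nodes of the same type and weight are *twins*. Every node of weight one has at least $d^4-1$ twins.

**Claim 1.** *Up to a negligible error, every column of $\Pi$ is a linear combination of moves whose coefficients have absolute sum at most $4n$.*

*Proof.* Choose twins $o,o'$ of type zero and weight one, and for each $a$ a node $o_a$ of type $H\omega_a$. Write $h_i=\sum_ah_{ia}\omega_a$ and set

$$\zeta_i=e_i-w_ie_o-\sum_a\frac{h_{ia}}H\,(e_{o_a}-e_o).$$

If $h_i=0$ or $h_i=H\omega_a$, then $\zeta_i$ is a move. If $h_i=2^e\omega_a$ with $e<d^2$, take a twin $i'$ of $i$ and a node $j$ of type $2h_i$. Then

$$2\zeta_i=\zeta_j+(e_i-e_{i'})+(e_i+e_{i'}-e_j-e_o).$$

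By downward induction on $e$, $\zeta_i$ is a combination of moves with absolute coefficient sum at most two. If $i$ has negative type, take $j$ of type $-h_i$. Then

$$\zeta_i=-\zeta_j+(e_i+e_j-e_o-e_{o'})+(e_{o'}-e_o),$$

so the sum is at most four.

A column $y$ of $\Pi$ has $|y_i|\le1$, $\sum_iy_iw_i=0$ and $\sum_iy_ih_i=-Q^{-1}\sum_iy_ir_i$. By (5.3), $|\sum_iy_ih_{ia}|\le n^2$ for all $a$. Since $1/H\approx0$, we get $y\approx\sum_iy_i\zeta_i$. This proves Claim 1.

Consider an affine function vanishing on $\mathcal B$. Its value at $x^\pi$ can be written as $\sum_{W\in\pi}A_0[\chi^W]$ plus a constant, where $A_0$ is symmetric. Changing the diagonal of $A_0$ only changes the constant. Choose the diagonal so that $A=\Pi A_0\Pi$ has minimum norm. Then

$$\|A\|\le\|\Pi(A-\Delta)\Pi\|\quad\text{for every diagonal matrix }\Delta. \tag{5.4}$$

The vector $\chi^W-\Pi\chi^W$ is a linear function of $M\chi^W=(v(W),w(W))$. Expanding $A_0[\chi^W]$ accordingly, we can write the affine function as a linear combination of $\Phi-2$ and $G-G_0$ plus

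$$\sum_{W\in\pi}\Big(A[\chi^W]+v(W)^TB\chi^W+w(W)\,b^T\chi^W+\tfrac12C[v(W)]+w(W)\,c^Tv(W)\Big)+\gamma.$$

Here $B=B\Pi$, $b=\Pi b$, and $C$ is symmetric with trace zero. We must show that $A,B,b,C,c,\gamma$ all vanish. Suppose not, and scale them so that their largest absolute entry is one.

For a balanced labelling $\sigma$ with size vector $(n_1,\dots,n_k)$ and any $u\in U$, define

$$f(\sigma,u)=\sum_j\big(A[\chi^{W_j}]+n_j\,b^T\chi^{W_j}\big)+u^TB(\chi^{W_1}-\chi^{W_2})+C[u]+(n_1-n_2)\,c^Tu+\gamma.$$

Then $f=0$ on $\mathcal R$. Moreover, $f^2$ is a linear combination of test functions with polynomially bounded coefficients. By Lemma 5.5, its mean on $X\times U$ is negligible. Consequently,

$$\text{the mean of }f^2\text{ on }X'\times U\text{ is negligible whenever }X'\subseteq X,\ |X'|\ge n^{-k-8}|X|. \tag{5.5}$$

Since $k$ does not divide $w(V)$, there is a balanced size vector with $n_1-n_2=1$. Fix one. A labelling $\sigma\in X$ *admits* a move $\xi$ if it has this size vector, has label $2$ wherever $\xi_i=1$, and has label $1$ wherever $\xi_i=-1$.

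Exchanging these two labels on the support of $\xi$ gives a labelling $\sigma+\xi\in X$ with the same size vector. This adds $\xi$ to $\chi^{W_1}$ and subtracts it from $\chi^{W_2}$. The map $\sigma\mapsto\sigma+\xi$ is injective.

**Claim 2.** $A\approx0$.

*Proof.* First let $\xi,\eta$ be moves with disjoint supports. If $\sigma$ admits both, then

$$f(\sigma+\xi+\eta,u)-f(\sigma+\xi,u)-f(\sigma+\eta,u)+f(\sigma,u)=4\,\xi^TA\eta.$$

By Lemma 5.1 and (5.5), each term on the left has negligible mean square over these $\sigma$ and all $u$. Hence

$$\xi^TA\eta\approx0\quad\text{for moves with disjoint supports.} \tag{5.6}$$

For a node $i$ of weight one, choose distinct twins $i',i''$ and put

$$\Delta_{ii}=(e_i-e_{i'})^TA(e_i-e_{i''}).$$

By (5.6), replacing one of the two twins by a third changes this value negligibly. So all choices give the same value up to a negligible error. For the node of weight zero, use the same formula with $e_{i'}$ and $e_{i''}$ read as zero; here $e_i$ is itself a move. This defines a diagonal matrix $\Delta$ with entries of absolute value at most four.

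Now let $\xi,\eta$ be arbitrary moves. Choose twins $i'$ for the nodes in the support of $\xi$, and twins $j''$ for those in the support of $\eta$. Take them all distinct and outside both supports, with the same convention for weight zero. Write

$$\xi=\sum_i\xi_ie_{i'}+\sum_i\xi_i(e_i-e_{i'}),\qquad \eta=\sum_j\eta_je_{j''}+\sum_j\eta_j(e_j-e_{j''}).$$

In each expression the first sum is a move. On expanding $\xi^TA\eta$, (5.6) applies to every product except those of $e_i-e_{i'}$ with $e_i-e_{i''}$. Thus $\xi^T(A-\Delta)\eta\approx0$. Claim 1 gives $\Pi(A-\Delta)\Pi\approx0$, and (5.4) proves Claim 2.

**Claim 3.** $B\approx0$ *and* $b\approx0$.

*Proof.* If $\sigma$ admits the move $\xi$, then by Claim 2

$$f(\sigma+\xi,u)-f(\sigma,u)\approx2u^TB\xi+b^T\xi.$$

By Lemma 5.1 and (5.5), the right-hand side has negligible mean square on $U$. So (3.1) yields $B\xi\approx0$ and $b^T\xi\approx0$ for every move $\xi$. Since $B=B\Pi$ and $b=\Pi b$, Claim 3 follows from Claim 1.

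On the members of $X$ with the fixed size vector we now have $f\approx C[u]+c^Tu+\gamma$. By Lemma 5.1, (5.5) and (3.1), $C$, $c$ and $\gamma$ are negligible as well. For large $n$ this contradicts the scaling. Thus (c) holds, and Theorem 3.2 is proved. □

## 6. Final remarks

Under the substitution $y_{ij}=1-x_{ij}$, the partitions with at most two blocks become the cuts of $K_n$, and $\{V\}$ becomes the origin. Theorem 4.2 with $\rho=\{V\}$ therefore has a consequence for the cut cone: *for all sufficiently large odd $n$, it has a facet in which every nonzero cut has shores of sizes $(n-1)/2$ and $(n+1)/2$.*

The choice of lattice matters because $\tau$ grows faster than any polynomial in $d$. This lets the expected number of unwanted zero-sum partitions tend to zero while the number of roots remains superpolynomial in $n$.

The facets obtained here are not explicit, and we have not estimated how large $n$ must be. We do not know from which $n$ on the formulas of Theorem 2.1 hold, or which spectra occur when the block numbers grow in proportion to $n$.
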